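# Learning Linear Models with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to identify a linear system from one trajectory when the learner can keep only $M$ bits. Consider a system of order $n$ with $m$ inputs and $p$ outputs, at unit signal-to-noise ratio. We give a one-pass algorithm that learns the first $T$ Markov parameters to Frobenius error $\epsilon$ from
$$\frac{n}{\epsilon^2}\Big(m+p+\frac{mp\,\min\{T,\,n/\epsilon^2\}}{M}\Big)$$
samples, up to logarithmic factors. It works at every memory size down to that of the model, needs no stability margin, and returns a state-space realization. We prove a matching lower bound for all streaming algorithms. The bounds match at every accuracy if $m=O(p)$, and for $\epsilon^2\le np/(mT)$ in general. A corresponding bound holds for interactive distributed protocols. As one consequence, the $N^{-1/2}$ rate in the $\mathcal H_2$ norm requires memory nearly proportional to the trajectory length $N$, even for scalar systems of order two.

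## 1 Introduction

The accuracy of a model fitted to data depends on the length of the experiment and on the machine that processes it. The first dependence is now well understood for linear systems. The second matters when there are many sensors and actuators and the dynamics are slow, because the standard estimators then handle objects far larger than the model they produce.

Wang and Anderson (2022) posed this as a trade-off between data and resources. They observed that the data of a large identification problem may not fit on one machine, and used distributed Hessian sketching to retain the $N^{-1/2}$ error of least squares. We ask what the trade-off is when any algorithm is allowed. How much memory or communication does the optimal rate require, and how many extra samples make up for having less?

### 1.1 Problem Setting

**Notation:** We write $\|\cdot\|$ for the spectral norm and $\sigma_i(\cdot)$ for singular values. The symbol $\lesssim$ hides an absolute constant. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of
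$$\Lambda=\log\big(2nmp/(\sigma_u\epsilon)\big).$$

We observe $(u_t,y_t)\in\mathbb R^m\times\mathbb R^p$ for $0\le t<N$, where
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0 .$$
The inputs are i.i.d. $\mathcal N(0,\sigma_u^2I_m)$ with $0<\sigma_u\le1$. The noises are centered, jointly Gaussian and independent of the inputs. In terms of the Markov parameters $G_t=CA^tB$,
$$y_t=\sum_{j<t}G_{t-1-j}u_j+\bar v_t .$$

A system is *admissible* if:

- its order is at most $n$ and $A$ is Schur stable;
- $\|G\|_{\mathcal H_\infty}:=\sup_{|z|=1}\|\sum_tG_tz^t\|\le1$;
- the covariance of $(\bar v_0,\dots,\bar v_t)$ is at most $I$ for every $t$.

Rescaling $u$ and $y$ puts any stable system with white noises in this form. The condition $\sigma_u\le1$ means that we do not exploit signal-to-noise ratios above one.

For $T\in\mathbb N\cup\{\infty\}$, the error of an estimate is
$$\|\hat G-G\|_{[T]}=\Big(\sum_{t<T}\|\hat G_t-G_t\|_F^2\Big)^{1/2}.$$
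The case $T=\infty$ is the $\mathcal H_2$ norm. A procedure is *$\epsilon$-accurate* if, for every admissible system, this error is at most $\epsilon$ with probability at least $2/3$.

A *streaming algorithm with memory $M$* has a state $W_t\in\{0,1\}^M$. The next state is any randomized function of $(t,W_t,u_t,y_t)$, and the estimate is computed from $W_N$.

In a *distributed protocol*, each of $r$ workers holds $N/r$ consecutive samples. The workers exchange messages with a central node over any number of rounds, and the central node computes the estimate from the messages.

### 1.2 Motivation

A realization is described by $O(n(m+p))$ numbers. Least squares estimates $mpT$ numbers, where $T$ must cover the settling time of the slowest mode. It needs about $mpT/(\sigma_u^2\epsilon^2)$ samples. Sketching the Hessian makes this computation faster, but every iterate and every message still has $mpT$ entries.

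Lee (2022) reduced the sample size to about $n(m+p)/(\sigma_u^2\epsilon^2)$. His method starts from the same $mpT$ numbers. These results do not tell us whether an intermediate object larger than the model is necessary.

### 1.3 Related work

**System identification:** Oymak and Ozay (2019) gave finite-sample bounds for least squares on one trajectory. Sun et al. (2022) and Djehiche and Mazhar (2022) exploit low order through Hankel nuclear norm penalties. The closest statistical result is that of Lee (2022), from whom we take the idea of low-rank denoising at every time scale.

Among low-memory methods, Reyhanian and Haupt (2021) run online gradient descent on all $mpT$ parameters. Hardt et al. (2018) run it on a realization, under a condition on the characteristic polynomial. See also Ran-Milo et al. (2026) on memory-efficient online learning. We know of no earlier memory–sample lower bound for the problem above.

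**Estimation with limited resources:** Memory and communication lower bounds for independent samples are known for:

- sparse means and sparse regression (Shamir, 2014; Steinhardt and Duchi, 2015; Braverman et al., 2016);
- correlations (Dagan and Shamir, 2018);
- tensor PCA (Dudeja and Hsu, 2024);
- planted structures (Garg et al., 2026).

We use the Hellinger direct-sum inequality of Jayram (2009), as Braverman et al. do. Bounding the information gained at each step by the memory size appears in Diakonikolas et al. (2019).

A reduction to communication is not enough for our streaming bound. A segment long enough to decorrelate the candidate modes can contain enough signal for a worker to find the true mode alone. Proposition 12 therefore also uses the memory constraint inside each segment.

**Algorithmic tools:** Our synthesis formula discretizes the weighted Bergman reproducing formula, in the spirit of Coifman and Rochberg (1980) and the theory of Hankel operators (Peller, 2003). We also use CountSketch (Charikar et al., 2002) and the noisy power method (Hardt and Price, 2014; Balcan et al., 2016). We prove the versions we need.

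### 1.4 Contribution

- We give a streaming algorithm for every memory size above $\tilde O(n(m+p))$. At the smallest size, its memory and work per sample are those of simulating the system, up to logarithms.
- We prove that its sample complexity is optimal up to logarithms, jointly in $n,m,p,T,\epsilon$ and $M$, throughout the range of Corollary 3.
- We prove a lower bound for distributed identification that applies to every sketch and any number of rounds.

## 2 Background

The Hankel operator $(G_{i+j})_{i,j\ge0}$ of an admissible system has rank at most $n$ and norm at most $1$. Computing its Frobenius norm gives
$$\sum_t(t+1)\|G_t\|_F^2\le n. \tag{1}$$
In the analysis we use a minimal realization of $G$ whose observability Gramian is $I$. Its controllability Gramian is then at most $I$, so
$$\|A\|\le1,\qquad \sum_t\|CA^tx\|^2\le\|x\|^2,\qquad \sum_t\|x^*A^tB\|^2\le\|x\|^2. \tag{2}$$

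We use the following published facts.

**(F1)** (Vershynin, 2018.) Let $g$ be standard Gaussian and $x\ge1$. With probability $1-O(e^{-x})$,
$$|g^\top\Gamma g-\operatorname{tr}\Gamma|\lesssim\|\Gamma\|_F\sqrt x+\|\Gamma\|x .$$
With the same probability, all singular values of an $a\times b$ standard real or complex Gaussian matrix, $a\ge b$, equal $\sqrt a+O(\sqrt{b+x})$.

**(F2)** (Tropp, 2012.) Let $F_i$ be $a\times b$ matrices with $\|\sum F_iF_i^\top\|\le v$ and $\|\sum F_i^\top F_i\|\le v$. Then $\mathbb P(\|\sum g_iF_i\|\ge x)\le(a+b)e^{-x^2/(2v)}$.

**(F3)** (Talagrand, 1996.) Any law $\mathsf P$ has a coupling $(Y,Y')$ with the standard Gaussian law $\gamma$ such that $\mathbb E\|Y-Y'\|^2\le2\,\mathrm{KL}(\mathsf P\|\gamma)$.

**(F4)** Let $(X_j,Y_j)_{j\le p}$ be independent bivariate normal pairs, each with correlation $\varrho$. If $W-X-Y$ is a Markov chain, then $I(W;Y)\le\varrho^2I(W;X)$. This is the entropy-decay form of the logarithmic Sobolev inequality of Gross (1975).

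## 3 Streaming Filter-Bank Sketch

We describe the system by $\tilde O(\min\{T,n/\epsilon^2\})$ matrices, each attached to a frequency and a bandwidth. Their numerical ranks add up to $\tilde O(n)$. The algorithm finds the significant matrices from small sketches, as many at a time as memory permits. It then fits those in factored form.

Let $c_0$ be a large absolute constant, and set
$$d=m+p,\quad d_0=\min\{m,p\},\quad q=\lceil c_0\Lambda\rceil,\quad L=\min\Big\{T,\Big\lceil\frac{16n}{\epsilon^2}\Big\rceil\Big\},\quad \ell=\Big\lceil\frac{q^{13}nd}{\sigma_u^2\epsilon^2}\Big\rceil .$$

**Cells.** Take the $4q$-point Gauss–Legendre rule on each interval $[2^{-i},2^{1-i}]$, for $1\le i\le\lceil\log_2(2L)\rceil$. This gives at most $q^2$ nodes $s$, with weights $0<\varpi_s\le s$. For each node put
$$h=s\Big(1-\frac1q\Big),\quad \rho=1-h,\quad \tilde\rho=\frac{1-s}{1-h},\quad K=\Big\lceil\frac{4q^2}{s}\Big\rceil,\quad \omega=(q-1)\frac{\varpi_s}{s}\Big(\frac sh\Big)^{q-1}.$$

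A *cell* is a pair $(s,\zeta)$ with $\zeta^K=1$. Its filter is $\chi(z)=h/(1-\rho\zeta z)$, and its matrix is
$$\Delta_{s,\zeta}=h^{-1}C\chi(A)^qB=h^{-1}\sum_t\phi(t)\zeta^tG_t,\qquad \phi(t)=\binom{t+q-1}{q-1}h^q\rho^t .$$
We recover an impulse response from the cell matrices by
$$\mathrm{Syn}(\Delta)_t=\sum_s\frac{\omega}{K}\sum_{\zeta^K=1}(\tilde\rho\bar\zeta)^t\Delta_{s,\zeta}. \tag{3}$$
This is the impulse response of a stable diagonal system of order $\sum\operatorname{rank}\Delta_{s,\zeta}$.

**Queries.** Divide the trajectory into phases of $2\ell$ samples. During a phase, feed its first $\ell$ inputs, followed by zeros, through a unit delay and $q$ copies of $\chi$ started from rest. Call the output $z_t$, and set
$$Z=\frac1{\ell h\sigma_u^2}\sum_{t\in\text{phase}}y_tz_t^\top,\qquad H=\begin{bmatrix}0&\Delta\\ \Delta^*&0\end{bmatrix},\qquad \tilde H=\begin{bmatrix}0&Z\\ Z^*&0\end{bmatrix}.$$

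Given $Q\in\mathbb C^{d\times k}$ with orthonormal columns, a *query to $H$* returns $\tilde HQ$. The product is accumulated term by term, using $O(d(q+k))$ stored numbers and operations per sample. The noise levels of a query are
$$\nu=\frac{q}{\sigma_u\sqrt{\ell h}},\qquad \tau=\nu\sqrt d .$$

**Sketches.** Split the coordinates of the longer of $y$ and $u$ into $d_0$ nonempty groups of size at most $2d/d_0$. Replace each group by its sum with random signs, divided by the square root of its size. Leave the shorter vector unchanged. This defines a block-diagonal $S\in\mathbb R^{d\times2d_0}$ with orthonormal columns. Sketching the samples before filtering gives a query to $S^\top HS$. For $k=1$, it stores $O(qd_0)$ numbers per cell.

**Subroutines.** Every query uses a new phase, and different cells may share a phase.

- $\mathrm{Test}(H',\lambda)$ starts from a normalized random sign vector and takes $q$ steps of normalized power iteration, using queries to $H'$. It reports *large* if some answer has norm above $2\lambda$.
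- $\mathrm{Fit}(k)$ orthonormalizes a $d\times\min\{k,d\}$ complex Gaussian matrix to get $Q_0$. For $i=0,\dots,q$, it queries $H$ at $Q_i$ and receives $X_i$. It takes $Q_{i+1}$ orthonormal, of the same size, with range containing that of $X_i$. It returns the upper right $p\times m$ block $\hat\Delta$ of $X_qQ_q^*$ in factored form.

We write $\hat H$ for the matrix formed from $\hat\Delta$ as $H$ is formed from $\Delta$. We put $\lambda_*=c_1q\tau$, where the absolute constant $c_1$ is fixed in Lemma 9.

> **Algorithm 1: Streaming filter-bank sketch**
>
> For each node $s$:
>
> 1. **Screen.** Split its $K$ cells into batches of $\Theta(M/(q^2d_0))$ cells. For each batch, repeat $q$ times: draw $S$ and run $\mathrm{Test}(S^\top HS,\nu\sqrt{2d_0})$ on all its cells at once. Flag each cell that is ever reported large.
> 2. **Fit.** Let $k=q,2q,4q,\dots$, ending at the first value that is at least $d$. On all flagged cells at once, run $\mathrm{Fit}(k)$ and then $q$ repetitions of $\mathrm{Test}(H-\hat H,6\lambda_*)$. If no repetition reports large for a cell, keep its $\hat\Delta$ and remove its flag.
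> 3. Set $\hat\Delta=0$ for all other cells.
>
> Return $\hat G=\operatorname{Re}\mathrm{Syn}(\hat\Delta)$. Abort if the memory budget is ever exceeded.

### 3.1 Sample Complexity Analysis

Define
$$T_\epsilon=\min\Big\{T,\frac n{\epsilon^2}\Big\},\qquad T'_\epsilon=\min\Big\{T_\epsilon,\frac{np}{m\sigma_u^2\epsilon^2}\Big\}.$$

**Theorem 1.** *Let $\epsilon\le1/2$. There is $M_0=\tilde O(n(m+p))$ such that, for every $M\ge M_0$, Algorithm 1 uses $M$ bits, an amortized $\tilde O(M)$ arithmetic operations per sample, and*
$$N=\tilde O\Big(\frac{n}{\sigma_u^2\epsilon^2}\Big(m+p+\frac{mp\,T_\epsilon}{M}\Big)\Big)$$
*samples. For every admissible system, with probability at least $1-e^{-\Lambda}$, it returns a stable real state-space model of order $\tilde O(n)$ with $\|\hat G-G\|_{[T]}\le\epsilon$.*

**Theorem 2.** *Let $2\le n\le T$ and $\epsilon\le1/200$. Every $\epsilon$-accurate streaming algorithm satisfies $M\gtrsim n(m+p)$ and*
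$$N\gtrsim\frac{n}{\sigma_u^2\epsilon^2}\Big(m+p+\frac{mp\,T'_\epsilon}{\Lambda^4M}\Big).$$
*This holds even if $w_t=0$, the $v_t$ are i.i.d. $\mathcal N(0,I)$, and the algorithm has free access to the whole input sequence and to its past random bits.*

*Proof.* See Appendix A for Theorem 1 and Appendix B for the lower bounds. ∎

The two theorems match whenever $T'_\epsilon\gtrsim T_\epsilon$.

**Corollary 3.** *Let $2\le n\le T$, $\epsilon\le1/200$ and $M\ge M_0$. Suppose that $m\sigma_u^2\lesssim p$, or that $\epsilon^2\lesssim np/(m\sigma_u^2T)$. Then the optimal sample complexity with $M$ bits of memory is*
$$\tilde\Theta\Big(\frac{n}{\sigma_u^2\epsilon^2}\Big(m+p+\frac{mp\,T_\epsilon}{M}\Big)\Big).$$

**Remark (the two ends of the trade-off).** In this range, the sample size of an unconstrained learner is attainable, up to logarithms, exactly when the memory reaches
$$\tilde\Theta\big(n(m+p)+\min\{m,p\}\,T_\epsilon\big).$$
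At the other end, $M=M_0$, the number of samples is $\tilde O\big((n(m+p)+\min\{m,p\}T_\epsilon)/(\sigma_u^2\epsilon^2)\big)$. For long horizons this still improves on least squares by a factor of about $\max\{m,p\}$ or more.

**Remark (the $\mathcal H_2$ norm).** Take $m=p=\sigma_u=1$, $n=2$ and $T=\infty$. Up to logarithms, the optimal error is
$$N^{-1/2}+(MN)^{-1/4}.$$
Polylogarithmic memory thus gives the rate $N^{-1/4}$, and the rate $N^{-1/2}$ needs memory nearly proportional to $N$. These are worst-case rates. The hard systems vary with $\epsilon$, so there is no conflict with asymptotic results for one fixed system.

**Theorem 4.** *Let $2\le n\le T$, $\epsilon\le1/200$, $M\ge n(m+p)$ and $N/r\ge mT'_\epsilon$. Every $\epsilon$-accurate protocol in which $r$ workers communicate at most $rM$ bits in total satisfies*
$$N\gtrsim\frac{n}{\sigma_u^2\epsilon^2}\Big(m+p+\frac1{\Lambda^4}\min\Big\{\frac{mp\,T'_\epsilon}{M},\sqrt{rp}\Big\}\Big).$$

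**Remark.** The workers can run Algorithm 1 by relaying its state through the central node, at $2M$ bits per worker. So in the range of Corollary 3, Theorem 4 is tight once $r\ge p(mT_\epsilon/M)^2$. The same relay, with segments of length $mT$, simulates an algorithm that makes $P$ passes. For fixed $T$ and small enough $\epsilon$, the sample bound of Theorem 2 therefore holds for such algorithms with $PM$ in place of $M$.

## 4 Conclusion

We have determined the trade-off between memory and samples for identifying a stable linear system. The result is tight up to logarithms at every accuracy when $m=O(p)$, and at high accuracy for all dimensions.

When $m\sigma_u^2\gg p$ and the accuracy is moderate, our bounds differ by a factor of up to $m\sigma_u^2/p$. We leave that range open, as well as large signal-to-noise ratios and designed inputs. The returned model has order $\tilde O(n)$ rather than $n$. The logarithmic factors are large, and we make no claim about practical performance.

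## Appendix A. Proofs and auxiliary results for the upper bound

Call a quantity *negligible* if it is at most $2^{-q}$ times a fixed polynomial in $q$ and $e^\Lambda$. The numbers $n,d,L,K,\ell,1/h,1/\nu$ and $1/\epsilon$ are bounded by such polynomials. For large $c_0$, negligible quantities are therefore much smaller than $\nu$ and $\epsilon$.

The sequence $\phi$ is the law of a sum of $q$ geometric variables, so $\sum_{t\ge K}\phi(t)\le q\rho^{K/q}$. We also have $h\ge s/2\ge1/(8L)$ and $1-\tilde\rho\ge s/q$. Hence
$$\sum_{t\ge K}\phi(t)\le qe^{-2q},\quad \tilde\rho^K\le e^{-4q},\quad \rho^K\le\tfrac12,\quad \omega\le eq,\quad \ell\ge K,\quad \ell h\ge2qd. \tag{4}$$
The Taylor coefficients of $\chi$ have absolute sum $1$ and squared sum at most $h$.

**Lemma 5.** *Let $n_{s,\zeta}$ count the singular values of $\Delta_{s,\zeta}$ above $\eta=2^{2-q}$. For each node $s$, we have $\sum_\zeta n_{s,\zeta}\le80q^3n$.*

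*Proof.* Put $X=\chi(A)$. By (2) and Cauchy–Schwarz, $\|CX\|\le\sqrt h$ and $\|XB\|\le\sqrt h$. Thus $\sigma_i(\Delta)\le\sigma_i(X^{q-2})$.

Let $j\le4\|X\|_F^2$ count the singular values of $X$ above $1/2$. The product inequality $\sigma_{a+b+1}(XY)\le\sigma_{a+1}(X)\sigma_{b+1}(Y)$ gives $\sigma_{(q-2)j+1}(X^{q-2})\le\eta$. So $n_{s,\zeta}\le4q\|X\|_F^2$.

Now write $X=h\sum_{t<K}(\rho\zeta A)^t(I-\rho^KA^K)^{-1}$. Parseval's identity over $\zeta$ gives
$$\sum_\zeta\|X\|_F^2\le Kh^2\frac{4n}{1-\rho^2}\le4Khn\le20q^2n. \qquad∎$$

**Lemma 6.** *We have $\|\mathrm{Syn}(\Delta)-G\|_{[T]}\le\epsilon/2$. For any matrices $E_{s,\zeta}$,*
$$\|\mathrm{Syn}(E)\|_{[T]}\le2\sum_s\Big(s\sum_\zeta\|E_{s,\zeta}\|_F^2\Big)^{1/2}.$$

*Proof.* Apply Parseval's identity on each period of length $K$ in (3). The term of node $s$ has squared norm at most $(2\omega^2/K)\sum_\zeta\|E_{s,\zeta}\|_F^2$. Since $2\omega^2/K\le4s$, the second claim follows.

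For the first claim, summing over $\zeta$ gives
$$\mathrm{Syn}(\Delta)_t=\sum_s\frac\omega h\,\tilde\rho^{\,t}\sum_{t'\equiv t\ (\mathrm{mod}\ K)}\phi(t')G_{t'} .$$
Over congruent pairs $t\ne t'$, the weights $\tilde\rho^{\,t}\phi(t')$ sum to at most $2\tilde\rho^K+2\sum_{t'\ge K}\phi(t')$. By (1) and (4), these pairs contribute a negligible amount.

The terms with $t'=t$ sum to $G_t\sum_s\varpi_sf_t(s)$, where
$$f_t(s)=(q-1)\binom{t+q-1}{q-1}s^{q-2}(1-s)^t .$$
This is a Beta density on $[0,1]$. It satisfies $f_t(s)\le q/s^2$, because $s^2f_t(s)/(q-1)$ is a negative binomial probability.

Consider a dyadic interval with midpoint $s_0$ and half-length $s_0/3$. On the complex disc $|s-s_0|\le s_0/2$,
$$|f_t(s)|\le3^qf_t(s_0/2)\le64qL^23^q .$$
By Cauchy's estimates, the Taylor polynomial of degree $8q-1$ approximates $f_t$ on the interval to within $192qL^23^q(2/3)^{8q}\le192qL^28^{-q}$. The quadrature rule has positive weights and is exact in this degree. So, uniformly in $t$, the sum $\sum_s\varpi_sf_t(s)$ differs negligibly from $\int_{s_{\min}}^1f_t\in[0,1]$. Here $s_{\min}\le1/(2L)$ is the smallest endpoint.

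For $t<L$ we have $\int_0^{s_{\min}}f_t\le((t+1)s_{\min})^{q-1}\le2^{1-q}$. If $L<T$, the remaining lags contribute at most $\sqrt{n/L}\le\epsilon/4$ by (1). ∎

**Lemma 7.** *Let $V\in\mathbb C^{d\times j}$ and $Q\in\mathbb C^{d\times k}$ have orthonormal columns and be determined before a phase begins. With probability $1-O(e^{-q})$,*
$$\|V^*(\tilde H-H)Q\|\le\tfrac12\nu\sqrt{\max\{j,k\}} .$$

*Proof.* Collect the first $\ell$ inputs of the phase in $\mathbf u\in\mathbb R^{m\times\ell}$, and its outputs in $\mathbf y\in\mathbb R^{p\times2\ell}$. Then $Z=\mathbf y\Psi\mathbf u^\top/(\ell h\sigma_u^2)$, where $\Psi$ is the convolution matrix of the filter. It satisfies $\|\Psi\|\le1$ and $\|\Psi\|_F^2\le\ell h$.

Let $\mathcal F$ be generated by the earlier inputs, the whole disturbance sequence and the random bits used so far. Write $\mathbf y=\mathbf y'+\mathbf y''$, where $\mathbf y'$ is the response to the inputs of this phase. Then $\mathbf y''$ is $\mathcal F$-measurable and Gaussian, with covariance at most $2I$.

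For a fixed unit vector $a$, the norm $\|a^*\mathbf y''\Psi\|$ has mean at most $\sqrt{2\ell h}$. It is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Concentration, a net over $a$ and (4) give $\|\mathbf y''\Psi\|\lesssim\sqrt{\ell h}$ with probability $1-e^{-q}$.

Condition on $\mathcal F$, within this event. Then $V$ and $Q$ are fixed, and the standardized inputs $g$ of the phase are still standard Gaussian. The conditional mean of $Z$ differs from $\Delta$ by at most $h^{-1}\sum_{t\ge\ell}\phi(t)$, which is negligible. For unit vectors $a$ and $b$,
$$a^*Zb=\frac{g^\top\Gamma g+\sigma_u^{-1}\gamma^\top g}{\ell h},\qquad \|\Gamma\|\le1,\quad\|\Gamma\|_F\le\sqrt{\ell h},\quad\|\gamma\|\lesssim\sqrt{\ell h}.$$
The bounds on $\Gamma$ hold because $\|G\|_{\mathcal H_\infty}\le1$, so $\Gamma$ is $\Psi$ multiplied on both sides by contractions.

By (F1), for $1\le x\le\ell h$, this form is within $O(\sigma_u^{-1}\sqrt{x/(\ell h)})$ of its mean with probability $1-O(e^{-x})$. A bilinear form in $\tilde H$ is a sum of two such forms. Take $x=2q\max\{j,k\}$, and apply a union bound over $1/4$-nets of the unit spheres in the ranges of $V$ and $Q$. The resulting bound is $O(q^{-1/2})\,\nu\sqrt{\max\{j,k\}}$. ∎

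**Rounding.** With probability $1-e^{-q}$, every sample has norm at most $e^q$. Each filter stage has gain at most one in the supremum norm, and a phase has $2\ell$ steps. So storing every number with $O(q)$ bits changes each answer, and each $\hat\Delta$, negligibly.

Let $H'$ be $H$, $H-\hat H$ or $S^\top HS$. In the last case we apply Lemma 7 to $SV$ and $SQ$. A query to $H'$ then returns $H'Q+E$, where with probability $1-O(e^{-q})$
$$\|V^*E\|\le\nu\sqrt{\max\{j,k\}}. \tag{5}$$
The next two lemmas assume (5) for $V=I$ and for the one further $V$ named in each proof.

We also need a fact about random signs. If $X$ is a sum of fixed vectors with random signs, then $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\|X\|^2\ge\theta\,\mathbb E\|X\|^2\big)\ge(1-\theta)^2/3. \tag{6}$$

**Lemma 8.** *Let $H'$ have dimension $d'\le d$, and let $\lambda\ge\nu\sqrt{d'}$. If $\|H'\|\le\lambda$, then $\mathrm{Test}(H',\lambda)$ does not report large. If $\|H'\|\ge6\lambda$, it reports large for at least $3/16$ of the starting vectors.*

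*Proof.* The first claim follows from (5) with $V=I$.

For the second, let $V$ be a unit eigenvector whose eigenvalue has the largest modulus. Let $a_i$ be the modulus of its inner product with the $i$th iterate. By (6), $a_0\ge1/(2\sqrt{d'})$ with probability at least $3/16$.

Suppose this holds and the test never reports large. By induction, $\nu\le2\lambda a_i$ and
$$a_{i+1}\ge\frac{6\lambda a_i-\nu}{2\lambda}\ge2a_i .$$
Then $a_q>1$, which is impossible. ∎

**Lemma 9.** *Let $k\ge q$, and suppose that $k\ge2qn_{s,\zeta}$ or $k\ge d$. With probability $1-e^{-\Omega(q)}$ over its starting matrix, $\mathrm{Fit}(k)$ returns $\hat\Delta$ with $\|\hat\Delta-\Delta\|\le6\lambda_*$.*

*Proof.* If $k\ge d$, then $Q_q$ is unitary and (5) suffices. Assume $k<d$.

Let $V=[V_1\ V_2]$ collect the eigenvectors of $H$ whose eigenvalues have modulus above $\nu$. The block $V_1$ holds those of modulus at least $\lambda_*$. Since $\eta\le\nu$, the matrix $V$ has at most $k/q$ columns. If $V_1$ is empty, then $\|H\|\le\lambda_*$ and (7) below is trivial. Assume it is not empty.

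We construct matrices $\Theta_i$, with columns in the range of $Q_i$, such that $V_1^*\Theta_i=I$. Write
$$a_i=\|V_2^*\Theta_i\|,\qquad b_i=\|(I-VV^*)\Theta_i\| .$$
Let $\Omega$ be the Gaussian starting matrix, and put $\Theta_0=\Omega(V^*\Omega)^\dagger V^*V_1$. Then $a_0=0$. By (F1), with probability $1-e^{-\Omega(k)}$ we have $b_0\le c\sqrt{d/k}$, for an absolute constant $c\ge1$. Set $\delta=(c+2)\tau$, and fix $c_1$ by $\lambda_*=2q\delta$.

Suppose $a_i\le1$ and $b_i\le c\sqrt{d/k}$. Put $Y_i=X_iQ_i^*\Theta_i=H\Theta_i+F$. By (5), $\|F\|\le\tau(2+b_i)$ and $\|V^*F\|\le\delta$. The smallest singular value of $V_1^*Y_i$ is therefore at least $\lambda_*-\delta$. With $\Theta_{i+1}=Y_i(V_1^*Y_i)^{-1}$, we get
$$1+a_{i+1}\le\frac{\lambda_*(1+a_i)}{\lambda_*-\delta},\qquad b_{i+1}\le\frac{\nu b_i+\tau(2+b_i)}{\lambda_*-\delta}\le\frac{1+b_i}2 .$$
Since $(1-1/(2q))^{-q}\le2$, the hypotheses persist for $q$ steps. Moreover $b_{q-1}\le2$.

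The columns of $\Theta_{q-1}-V_1$ are orthogonal to $V_1$, and this matrix has norm at most $3$. Hence $\|Y_{q-1}-HV_1\|\le3\lambda_*+4\tau$. The columns of $Y_{q-1}$ lie in the range of $Q_q$, and $\|H(I-V_1V_1^*)\|\le\lambda_*$. Therefore
$$\|(I-Q_qQ_q^*)H\|\le4\lambda_*+4\tau. \tag{7}$$
Taking adjoints and using (5) once more gives $\|X_qQ_q^*-H\|\le4\lambda_*+5\tau\le5\lambda_*$. The remaining slack covers rounding. ∎

### A.1 Proof of Theorem 1

The numbers of cells and queries are polynomial in $q$ and $e^\Lambda$. Each failure event used here has probability $e^{-\Omega(q)}$. For large $c_0$, none occurs with probability at least $1-e^{-\Lambda}$.

**Screening.** A cell with $n_{s,\zeta}=0$ has $\|\Delta\|\le\eta\le\nu$, so it is never flagged.

Suppose instead that $\|\Delta\|\ge17\tau$. Apply (6), with $\theta=1/2$, to the sketch of the top singular vector of $\Delta$ on the longer side. With probability at least $1/12$,
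$$\|S^\top HS\|\ge\|\Delta\|\sqrt{d_0/(4d)}\ge6\nu\sqrt{2d_0}.$$
Each repetition thus draws a successful sketch and starting vector with probability at least $1/64$. So the cell is flagged, except with probability $e^{-q/64}$.

**Fitting.** By Lemmas 8 and 9, a flagged cell is accepted at some $k\le4qn_{s,\zeta}$. By Lemma 8, any accepted estimate has error at most $36\lambda_*$. Every cell therefore satisfies
$$\operatorname{rank}\hat\Delta\le4qn_{s,\zeta},\qquad\|\hat\Delta-\Delta\|\le36\lambda_* .$$
Since $\Delta$ is within $\eta$ of a matrix of rank $n_{s,\zeta}$,
$$\|\hat\Delta-\Delta\|_F^2\lesssim q^3n_{s,\zeta}\tau^2+d\eta^2 .$$

By Lemma 5, apart from a negligible term,
$$s\sum_\zeta\|\hat\Delta-\Delta\|_F^2\lesssim sq^6n\tau^2\lesssim\frac{q^8nd}{\sigma_u^2\ell}\le\frac{\epsilon^2}{q^5}.$$
There are at most $q^2$ nodes. Lemma 6 bounds the total error by $\epsilon/2+O(\epsilon/\sqrt q)\le\epsilon$. Taking real parts does not increase the error, and it at most doubles the order $\sum\operatorname{rank}\hat\Delta=O(q^6n)$.

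**Resources.** The flags, the sketch, the fitting stage and the output need $M_0=O(q^7nd)$ bits. Screening needs $O(q^2d_0)$ bits for each cell in a batch.

The number of phases is $\tilde O(1+Ld_0/M)$. Multiplying by $2\ell$ and using $dd_0\le2mp$ gives the bound on $N$.

Each stored number enters $O(1)$ operations per sample. Orthonormalization costs $O(dk^2)$ once per phase, and $k\le d\le\ell$ for the block sizes actually used. This gives the bound on the work. ∎

## Appendix B. Proofs and auxiliary results for the lower bounds

This appendix is independent of Appendix A and reuses some of its letters. Throughout, $w_t=0$ and the $v_t$ are i.i.d. $\mathcal N(0,I_p)$.

We write $d_H^2(\mathsf P,\mathsf Q)=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2$. Total variation distance is at most $d_H$, and $d_H^2\le\mathrm{KL}$.

**Lemma 10.** *Let $n\le T$ and $\epsilon\le1/200$. Every $\epsilon$-accurate procedure has $N\gtrsim n(m+p)/(\sigma_u^2\epsilon^2)$. Every $\epsilon$-accurate streaming algorithm has $M\gtrsim n(m+p)$.*

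*Proof.* Put $k=\lceil n/2\rceil$, $d_1=\max\{m,p\}$, $R=200\epsilon$ and $F(z)=(k^{-1}\sum_{t<k}z^t)^2$. For each $k$th root of unity $\zeta$, choose $\theta_\zeta\in[-R/\sqrt{d_1},R/\sqrt{d_1}]^{d_1}$, with $\theta_{\bar\zeta}=\theta_\zeta$.

The polynomial $\sum_\zeta\theta_\zeta F(\zeta z)$ has real coefficients and degree less than $n$. Use it as the only nonzero row or column of $\sum G_tz^t$. The resulting system has order at most $n$. On the unit circle $\sum_\zeta|F(\zeta z)|=1$, so its $\mathcal H_\infty$ and $\mathcal H_2$ norms are at most $R\le1$.

The polynomial takes the value $\theta_\zeta$ at $\bar\zeta$, and its degree is less than $2k$. Hence
$$k^{-1}\sum_\zeta\|\theta_\zeta-\theta'_\zeta\|^2\le2\|G-G'\|_{[T]}^2 .$$

There are $k'\ge k/2$ free vectors, forming a cube of dimension $D=k'd_1$. By comparing volumes, the cube contains $16^D$ points at mutual distance at least $R\sqrt{k'}/40$. The corresponding systems are at least $R/80>2\epsilon$ apart.

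Choose one of them uniformly. By Fano's inequality, the output carries at least $\frac23D\log16-\log2\ge D$ nats about it, given the inputs and random bits. This information is at most $N\sigma_u^2R^2/2$. For a streaming algorithm it is also at most $M$. ∎

**Lemma 11.** *Let $Y\in\mathbb R^{p\times\ell}$ be standard Gaussian, and let $W$ be a discrete random variable. Let $g\sim\mathcal N(0,I_p/4)$ be independent of $(Y,W)$. If $\sum_\alpha\mu_\alpha\mu_\alpha^\top\preceq\beta I_\ell$, then*
$$\sum_\alpha I(Y\mu_\alpha+g;W)\le4\beta\,I(Y;W).$$

*Proof.* Fix a value of $W$. By (F3), couple the conditional law of $Y$ with a standard Gaussian matrix $Y'$. By joint convexity, the divergence of the law of $Y\mu_\alpha+g$ from that of $Y'\mu_\alpha+g$ is at most $2\,\mathbb E\|(Y-Y')\mu_\alpha\|^2$.

The sum over $\alpha$ is at most $2\beta\,\mathbb E\|Y-Y'\|_F^2$. By (F3), this is at most $4\beta$ times the divergence of the conditional law of $Y$ from its unconditional law. Now average over $W$. ∎

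The next proposition is the main step. It shows that a learner with few bits fails to notice a typical member of a large family of weak signals.

**Proposition 12.** *Split $N=r\ell$ time steps into $r$ segments of length $\ell$. Let $\mu_\alpha\in\mathbb R^N$, $\alpha\in\mathcal A$, have restrictions $\mu_{\alpha,b}$ to the segments. Assume that $\kappa\ell\le1/4$, and that for all $\alpha,t,b$*
$$\mu_\alpha(t)^2\le\kappa,\qquad\sum_\alpha\mu_{\alpha,b}\mu_{\alpha,b}^\top\preceq\kappa\ell\,I. \tag{8}$$
*Let $\Pi$ be the transcript of a deterministic protocol with at most $rM$ bits. Write $\mathsf P_{\alpha,\xi}$ for its law when the $y_t\sim\mathcal N(\mu_\alpha(t)\xi,I_p)$ are independent, and $\mathsf P_0$ for its law when $\xi=0$. For $\xi\sim\mathcal N(0,I_p)$,*
$$\frac1{|\mathcal A|}\sum_\alpha\mathbb E_\xi\,d_H^2(\mathsf P_{\alpha,\xi},\mathsf P_0)\lesssim\frac{\kappa NM}{|\mathcal A|}+\kappa^2Np\,\ell_*, \tag{9}$$
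*with $\ell_*=\ell$. If $\Pi=(W_\ell,W_{2\ell},\dots,W_N)$ comes from a streaming algorithm with memory $M$, then (9) holds with $\ell_*=1$.*

*Proof.*

**Step 1: one segment at a time.** This step is Jayram's inequality. Fix $\alpha$ and $\xi$. Let $\mathsf P_J$ be the law of $\Pi$ when only the segments in $J$ carry the signal, and put $f_J=\sqrt{\mathsf P_J}-\sqrt{\mathsf P_0}$.

The data that produce a given transcript form a product set over the segments. For disjoint $J$ and $J'$, it follows that $\mathsf P_J\mathsf P_{J'}=\mathsf P_{J\cup J'}\mathsf P_0$. Hence $\|f_{J\cup J'}\|^2=\|f_J-f_{J'}\|^2$.

For an even number $k$ of disjoint sets, $\sum_{i<j}\|f_{J_i}-f_{J_j}\|^2\le k\sum_i\|f_{J_i}\|^2$. Merging the sets along a random perfect matching therefore multiplies $\sum_i\|f_{J_i}\|^2$ by at most $k/(k-1)$ in expectation.

Start from singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
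$$d_H^2(\mathsf P_{\alpha,\xi},\mathsf P_0)\le4\sum_bd_H^2(\mathsf P_{\{b\}},\mathsf P_0). \tag{10}$$

**Step 2: an intermediate law.** Fix $b$ and $\alpha$. Write $\mu=\mu_{\alpha,b}$, and let $Y\in\mathbb R^{p\times\ell}$ be the data of segment $b$. We compare two joint laws of $\xi$ and the data. Under both, all other segments are independent pure noise.

- Under $\mathsf Q$, we draw $\xi\sim\mathcal N(0,I)$, and $Y$ is $\xi\mu^\top$ plus standard noise.
- Under $\mathsf R$, the matrix $Y$ is pure noise, and $\xi=Y\mu+g+g'$. Here $g\sim\mathcal N(0,I/4)$ and $g'\sim\mathcal N(0,(3/4-\|\mu\|^2)I)$ are independent of each other and of the data.

Under $\mathsf R$, the vector $\xi$ is again standard Gaussian, and the law of the data does not depend on $\alpha$. Given $\xi$, the rows of $Y$ are independent $\mathcal N(\xi_j\mu,I-\mu\mu^\top)$. The triangle inequality and $d_H^2\le\mathrm{KL}$ give
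$$\mathbb E_\xi\,d_H^2(\mathsf P_{\{b\}},\mathsf P_0)\le2I_{\mathsf R}(\xi;\Pi)+2D_{\alpha,b},\qquad D_{\alpha,b}=\mathrm{KL}(\mathsf R^{\xi,\Pi}\|\mathsf Q^{\xi,\Pi}). \tag{11}$$

By data processing, $I_{\mathsf R}(\xi;\Pi)\le I(Y\mu+g;\Pi)$. Write $Y_b$ for the data of segment $b$. Lemma 11 and the independence of the segments give
$$\sum_{\alpha,b}I_{\mathsf R}(\xi;\Pi)\le4\kappa\ell\sum_bI(Y_b;\Pi)\le4\kappa\ell rM=4\kappa NM. \tag{12}$$
For any protocol, data processing also gives
$$D_{\alpha,b}\le p\,\mathrm{KL}\big(\mathcal N(0,I-\mu\mu^\top)\,\|\,\mathcal N(0,I)\big)\le p\|\mu\|^4\le p\kappa^2\ell^2 .$$
With (10)–(12), this proves (9) for $\ell_*=\ell$.

**Step 3: memory inside the segment.** Now consider a streaming algorithm. Condition on the earlier segments, which are independent of $(\xi,Y)$ under both laws. Count time from the start of segment $b$, so that $W_0$ is fixed.

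The rest of the transcript depends only on $W_\ell$ and the later segments. It therefore suffices to bound $D(\ell)$, where
$$D(t)=\mathrm{KL}(\mathsf R^{\xi,W_t}\|\mathsf Q^{\xi,W_t}),\qquad D(0)=0 .$$

Under $\mathsf Q$, the law of $y_t$ given $(\xi,W_t)$ is $\mathcal N(\mu(t)\xi,I)$. Under $\mathsf R$, the law of $y_t$ given $\xi$ is $\mathcal N(\mu(t)\xi,(1-\mu(t)^2)I)$. Data processing and the chain rule yield
$$D(t+1)\le D(t)+I_{\mathsf R}(y_t;W_t\mid\xi)+p\kappa^2. \tag{13}$$

We now work under $\mathsf R$. Put $\xi_t=\sum_{j<t}\mu(j)y_j+g$. Its coordinates have variance $v\in[1/4,1/2]$. The pair $(y_t,\xi-\xi_t)$ is independent of $(W_t,\xi_t)$. So, given $\xi$, the variables $W_t-\xi_t-y_t$ form a Markov chain.

Given $\xi$, the coordinate pairs of $(\xi_t,y_t)$ are independent and Gaussian. Their squared correlation is
$$\frac{v\,\mu(t)^2}{(1-v)(1-\mu(t)^2)}\le2\kappa .$$
By (F4),
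$$I(y_t;W_t\mid\xi)\le2\kappa\,I(\xi_t;W_t\mid\xi)\le2\kappa\,I(\xi_t,\xi;W_t)=2\kappa\,I(\xi_t;W_t).$$

The signals truncated at time $t$ still satisfy (8). Lemma 11 therefore gives $\sum_\alpha I(\xi_t;W_t)\le4\kappa\ell M$. Summing (13) over $t$ and $\alpha$, we obtain
$$\sum_\alpha D_{\alpha,b}\le8\kappa^2\ell^2M+|\mathcal A|\,\ell p\kappa^2\le2\kappa\ell M+|\mathcal A|\,\ell p\kappa^2 .$$
Sum over $b$ and combine with (10)–(12). ∎

### B.1 Proofs of Theorems 2 and 4

Lemma 10 gives the memory bound and the term $m+p$. The remaining term in each theorem is at most $e^{4\Lambda}$, so we may assume $N\le e^{4\Lambda}$.

For a small absolute constant $c_2$, chosen last, put
$$L=\Big\lfloor\min\Big\{T,\ \frac{c_2n}{\Lambda^3\epsilon^2}\min\Big\{1,\frac p{m\sigma_u^2}\Big\}\Big\}\Big\rfloor .$$
Then $L\le T'_\epsilon\lesssim\Lambda^3(L+1)$. If $L<32n$, then $mp(L+1)/M\lesssim m+p$, and Lemma 10 already proves both theorems. Assume $L\ge32n$.

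For a protocol, let $\ell=N/r\ge mL$. For a streaming algorithm, let $\ell=mL$, and add unused samples until $\ell$ divides $N$. By Lemma 10, this changes $N$ by at most a constant factor.

**The hard systems.** Let
$$\mathcal A=\{(i,k):1\le i\le m,\ 1\le k<L/2\},\qquad n'=\lfloor n/2\rfloor .$$
Choose uniformly a set $\mathcal M\subset\mathcal A$ of $n'$ pairs with distinct frequencies $k$. Draw independent $\xi_\alpha\sim\mathcal N(0,I_p)$ for $\alpha\in\mathcal M$, and set $\xi_\alpha=0$ otherwise. For a large absolute constant $c_3$, define
$$G_t=ae^{-t/L}\sum_{(i,k)\in\mathcal M}\cos(2\pi kt/L)\,\xi_{(i,k)}\mathbf e_i^\top,\qquad a^2=\frac{c_3\epsilon^2}{npL}.$$
This system is stable and has order at most $2n'\le n$.

With probability at least $0.95$, we have $\max_\alpha\|\xi_\alpha\|^2\lesssim p\Lambda$. The angles of the poles are distinct multiples of $2\pi/L$. Also $|1-e^{-1/L+\mathrm i\vartheta}|\gtrsim1/L+|\vartheta|$ for $|\vartheta|\le\pi$. Summing over the poles gives
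$$\|G\|_{\mathcal H_\infty}\lesssim aL\sqrt{p\Lambda}\,\log(2n)\lesssim\sqrt{c_2c_3}.$$
For small $c_2$, the system is therefore admissible with probability at least $0.95$.

**An accurate estimate locates the modes.** From the output $\hat G$, compute
$$\hat\xi_{(i,k)}=\frac2{aL}\sum_{t<L}e^{t/L}\cos(2\pi kt/L)\,\hat G_t\mathbf e_i .$$
The cosines are orthogonal on $\{0,\dots,L-1\}$, and $L\le T$. When the error is at most $\epsilon$, Bessel's inequality gives
$$\sum_\alpha\|\hat\xi_\alpha-\xi_\alpha\|^2\le\frac{2e^2\epsilon^2}{a^2L}=\frac{2e^2np}{c_3}.$$
For large $c_3$, at most $n'/20$ indices then have error $\sqrt p/64$ or more.

Let $\hat{\mathcal M}=\{\alpha:\|\hat\xi_\alpha\|\ge\sqrt p/64\}$, replaced by the empty set if it has more than $n$ elements. Let $\alpha$ be a uniform element of $\mathcal M$. A Chernoff bound gives $\mathbb P(\|\xi_\alpha\|<\sqrt p/32)\le\sqrt e/32<0.06$. Therefore
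$$\mathbb P(\alpha\in\hat{\mathcal M})\ge\tfrac23-0.05-0.05-0.06>\tfrac12. \tag{14}$$

**The candidate signals satisfy (8).** The mode $\alpha=(i,k)$ adds $\mu_\alpha(t)\xi_\alpha$ to $y_t$, where
$$\mu_\alpha(t)=a\sum_{j\ge0}e^{-j/L}\cos(2\pi kj/L)\,u_{t-1-j,i}$$
and $u_t=0$ for $t<0$. We claim that, with probability at least $7/8$ over the inputs, (8) holds with
$$\kappa=c_4\Lambda\sigma_u^2a^2L=\frac{c_3c_4\Lambda\sigma_u^2\epsilon^2}{np}$$
for an absolute constant $c_4$.

Each $\mu_\alpha(t)$ is Gaussian with variance at most $\sigma_u^2a^2L$. There are at most $N^2$ of them, so a union bound gives the first condition.

For the second, take $\theta\in\mathbb R^{\mathcal A}$. Define $\varphi\in\mathbb R^{mL}$ by
$$\varphi_{i,j}=e^{-j/L}\sum_k\theta_{(i,k)}\cos(2\pi kj/L),\qquad 0\le j<L .$$
Then $\|\varphi\|^2\le L\|\theta\|^2/2$. By the periodicity of the cosines,
$$\sum_\alpha\theta_\alpha\mu_{\alpha,b}=a\sum_{l\ge0}e^{-l}U_{b,l}\varphi .$$
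Here $U_{b,l}$ is the $\ell\times mL$ matrix with entries $u_{t-1-j-lL,i}$, for $t$ in segment $b$.

Each scalar input occurs at most once in any row or column of $U_{b,l}$. So (F2) applies with $v=\sigma_u^2\max\{\ell,mL\}=\sigma_u^2\ell$. At most $N^2$ of these matrices are nonzero. With probability at least $15/16$, all of them satisfy $\|U_{b,l}\|^2\lesssim\sigma_u^2\ell\Lambda$. This proves the claim.

**Applying Proposition 12.** Suppose that $\kappa\ell\le1/4$. Condition on the inputs, the random bits, and all the modes other than $\alpha$. The contribution of those modes is now known and can be subtracted from the outputs.

The index $\alpha$ is uniform on the set $\mathcal A_0$ of pairs with an unused frequency, and $|\mathcal A_0|\ge mL/4$. If the mode $\alpha$ is removed from the system, then $\hat{\mathcal M}$ is independent of $\alpha$. It then contains $\alpha$ with probability at most $n/|\mathcal A_0|\le1/8$.

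Compare this with (14), allowing $1/8$ for the failure of (8). For some value of the conditioned variables that satisfies (8), adding the mode moves the transcript by at least $1/4$ in average total variation. Proposition 12, applied to $\mathcal A_0$, gives
$$1\lesssim\frac{\kappa NM}{mL}+\kappa^2Np\,\ell_*. \tag{15}$$

*Streaming algorithms.* Here $\ell=mL$, so $\kappa\ell\le c_2c_3c_4\le1/4$. Thus (15) holds with $\ell_*=1$. The ratio of its second term to its first is $\kappa pL\cdot m/M$. This is $O(1)$, by the choice of $L$ and Lemma 10. Hence
$$N\gtrsim\frac{mL}{\kappa M}\gtrsim\frac{n}{\sigma_u^2\epsilon^2}\cdot\frac{mp\,T'_\epsilon}{\Lambda^4M},$$
which proves Theorem 2.

*Protocols.* If $\kappa\ell\le1/4$, then (15) holds with $\ell_*=N/r$, and so
$$N\gtrsim\frac1\kappa\min\Big\{\frac{mL}M,\sqrt{\frac rp}\Big\}.$$
If $\kappa\ell>1/4$, then $N>r/(4\kappa)$ and the same bound holds. Substituting the values of $\kappa$ and $L$ proves Theorem 4. ∎
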